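# How much can lopsided ADI gain? Sharp bounds for unequal step costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized ADI method for Sylvester matrix equations may take unequal numbers of left and right steps. For left steps that cost $K$ times as much as right steps, the best mixture is compared with the best of classical ADI and the two one-sided iterations. Each is measured by the asymptotic cost per digit that the Zolotarev error bound guarantees. Over convex spectral sets, such as fields of values, the largest possible gain is shown to be $(2+o(1))\log K/\log\log K$ as $K\to\infty$. If both convex sets are symmetric about the real axis, the sharp constant is $1$. Both results rest on a lower bound for the number of expensive steps that is uniform in the geometry. Without convexity the supremum of the gain is $K+1$, and every continuous nonnegative concave function on $[0,1]$ is a uniform limit of Levin–Saff rate functions of finite unions of real intervals.

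## 1. Introduction

Large Sylvester matrix equations
$$AX-XB=UV^* \tag{1.1}$$
arise in control, model reduction and the discretization of partial differential equations [15]. The alternating direction implicit (ADI) method treats them with *left steps*, which solve a shifted system with $A$, and *right steps*, which solve one with $B$. Levin and Saff [10] allowed the two step counts to differ. Batakci and Wilber [3] recently gave this method a low-rank form, g-fADI, aimed at problems where a left step is $K\gg1$ times as expensive as a right step.

Batakci and Wilber observe that unequal counts can at most double the convergence rate per step. They leave aside the minimization of the total cost, and their applications all use right steps only. They also report that their computation of the shifts can become unstable when the counts are far apart. It therefore matters how much is lost by using only the classical and one-sided iterations.

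In this paper, we determine that loss. Table 1 lists the answers. We also show that, for general sets, the nonnegativity and concavity used in [3] are the only restrictions on the rate function, up to arbitrarily small errors.

**Table 1.** *Supremum of the gain from an optimal mixture of steps.*

| Spectral sets | Supremum | See |
|---|---|---|
| Convex and symmetric about $\mathbb R$ | $(1+o(1))\log K/\log\log K$ | sections 3, 5.1 |
| Convex | $(2+o(1))\log K/\log\log K$ | sections 3, 5.2 |
| Connected | $K+1$ | section 5.3 |
| Finite unions of real intervals | $K+1$ | sections 4, 5.3 |

### 1.1. A model problem

Let $A$ and $B$ be Hermitian, with spectra in
$$E=[-1,1],\qquad F=[1+(K\log K)^{-2},\,2].$$
The one-sided Chebyshev iteration is slowed by the narrow gap. Classical ADI spends expensive steps on every length scale between the gap and $1$. Each costs at least a constant times $K\log K$ per digit.

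A mixed iteration can spend its expensive steps only on the part of $F$ within $K^{-2}$ of $E$, and leave the rest of $F$ to Chebyshev shifts. Its cost per digit is $O(K\log\log K)$; see section 5.1. We will show that no real matrices, however nonnormal, have fields of values that permit an asymptotically larger saving.

### 1.2. Rate functions and the gain

Throughout, $E,F\subset\mathbb C$ are disjoint, and each is a finite union of compact connected sets with more than one point. Let $\mathcal R_{p,q}$ consist of the nonzero rational functions with numerator degree at most $p$ and denominator degree at most $q$. Put
$$\xi(r)=\frac{\sup_E|r|}{\inf_F|r|},\qquad \xi_{p,q}=\inf_{r\in\mathcal R_{p,q}}\xi(r).$$
Suppose that the zeros of $r$ are the right shifts, its poles are the left shifts, and the initial guess is zero. If $E$ and $F$ contain the fields of values of $A$ and $B$, the relative error is at most $4\xi(r)$ [3]. For normal matrices with spectra in $E$ and $F$ it is at most $\xi(r)$. The value $\xi(r)$ is attained already by scalar $A$ and $B$.

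Levin and Saff [10, Theorems 3.2 and 6.1] proved that
$$\frac{\log(1/\xi_{p,q})}{p+q}\to\mathscr F(\omega)\qquad\text{as } p+q\to\infty,\quad \frac p{p+q}\to\omega\in(0,1),$$
where the *rate function* $\mathscr F$ is nonnegative and concave. We define $\mathscr F(1)$ and $\mathscr F(0)$ by the same limit with $q=0$ and $p=0$, respectively. These two limits exist by submultiplicativity. If right and left steps cost $1$ and $K\ge1$, the asymptotic cost of reducing the bound by a factor $e$ is
$$\mathcal C(\omega)=\frac{\omega+K(1-\omega)}{\mathscr F(\omega)},\qquad\text{and we set}\quad \mathcal C_*=\inf_{0\le\omega\le1}\mathcal C(\omega).$$

> **The gain problem.** For a given class of pairs $(E,F)$, find the supremum of
> $$\Gamma_K(E,F)=\frac{\min\{\mathcal C(0),\,\mathcal C(1/2),\,\mathcal C(1)\}}{\mathcal C_*}.$$

**Theorem 1.1 (largest gain).** *Write $L_K=\log K/\log\log K$.*

1. *Over convex $E$ and $F$, $\sup\Gamma_K=(2+o(1))L_K$ as $K\to\infty$.*
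2. *Over convex $E$ and $F$ that are each symmetric about the real axis, $\sup\Gamma_K=(1+o(1))L_K$ as $K\to\infty$. The same holds over pairs of real intervals.*
3. *Over all pairs, $\sup\Gamma_K=K+1$ for every $K\ge1$. The same holds over connected sets, and over finite unions of real intervals.*

**Theorem 1.2 (possible rate functions).** *Let $f:[0,1]\to[0,\infty)$ be continuous and concave, and let $\eta>0$. There are disjoint finite unions of real intervals $E,F$ whose rate function satisfies $|\mathscr F-f|\le\eta$ on $[0,1]$.*

These statements concern shifts chosen from $E$ and $F$, in exact arithmetic and with a fixed cost for each kind of step. They do not cover methods that adapt to the matrices. Lower bounds for arbitrary linear system solvers that use only products are given in [4].

The closest earlier work is that of Levin and Saff, who express $\mathscr F$ through an equilibrium problem and analyze circles and intervals. Le Bailly and Thiran give an explicit choice of $(p,q)$ for two real intervals when $p+q$ is fixed [8], and study extremal functions in the complex plane [9]. Rubin, Townsend and Wilber [13] bound $\xi_{n,n}$ for a class of sets that includes convex ones. The inequality $\Gamma_K\le K+1$ is a direct extension of the factor two in [3]. We know of no earlier bound on the gain that exploits convexity, and no earlier converse to the concavity theorem. Theorem 1.2 is in the spirit of the result of Greenbaum, Pták and Strakoš on GMRES convergence curves [6].

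### 1.3. Organization

Section 2 translates rates into potentials. Section 3 proves a lower bound on the number of left steps and deduces the upper bounds for convex sets. Section 4 proves Theorem 1.2, and the examples of section 5 complete the proof of Theorem 1.1.

## 2. Convergence rates, potentials and capacities

The material in this section is classical potential theory [12, 14], arranged for our purposes.

### 2.1. Capacities

Write $\mathcal D_S(v)=\frac1{2\pi}\int_S|\nabla v|^2$, and omit $S$ when $S=\mathbb C$. For a function $H$ of an angle, write $I(H)=\frac1{2\pi}\int_0^{2\pi}|H'|^2$. A continuous $v\in W^{1,2}_{\rm loc}(\mathbb C)$ is *admissible* if $v=0$ on $E$ and $v=1$ on $F$. The condenser capacity is [2]
$$c=\operatorname{cap}(E,F)=\inf\{\mathcal D(v):v\text{ admissible}\},$$
and Gonchar's theorem [5] states that $\xi_{n,n}^{1/n}\to e^{-1/c}$.

For real $p,q\ge0$, not both zero, put $\Phi(p,q)=(p+q)\mathscr F(p/(p+q))$. This function is nondecreasing in each variable, and $\Phi(1,1)=1/c$. Hence $\Phi(p,q)\le\max\{p,q\}/c$, which gives
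$$\mathcal C(1/2)=(K+1)c,\qquad \mathcal C(0)\ge Kc,\qquad \mathcal C_*\ge c,\qquad \Gamma_K\le K+1. \tag{2.1}$$
Since $\xi(r^n)=\xi(r)^n$, we also have
$$\log(1/\xi(r))\le\max\{p,q\}/c\qquad(r\in\mathcal R_{p,q}). \tag{2.2}$$

### 2.2. From shifts to potentials and back

Assume that $E$ has connected complement. Let $G(z,b)$ be the Green function of $\widehat{\mathbb C}\setminus E$, extended by zero to $E$. Put
$$g=G(\cdot,\infty),\qquad G^\nu=\int G(\cdot,b)\,d\nu(b),\qquad t_0=\min_Fg>0.$$
We write $|\nu|$ for the mass of a positive measure $\nu$.

**Lemma 2.1.** *(a) Let $r\in\mathcal R_{p,q}$ with $p\ge q$ and $\xi(r)<1$. There is a sum $\nu$ of $q$ unit point masses in $\widehat{\mathbb C}\setminus E$ such that $(p-q)g+G^\nu\ge\log(1/\xi(r))$ on $F$.*

*(b) Let $s\ge0$, and let $\nu$ be a positive measure on $F$ with $G^\nu$ continuous and $s+|\nu|>0$. Then $\Phi(s+|\nu|,|\nu|)\ge\min_F(sg+G^\nu)$.*

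*Proof.* (a) Scale $r$ so that $\max_E|r|=1$. Put unit masses at its finite poles, with multiplicity, and put the remaining mass at $\infty$. Then $\log|r|-(p-q)g-G^\nu$ is subharmonic on $\widehat{\mathbb C}\setminus E$ and nonpositive on the boundary. Apply the maximum principle.

(b) Write $P^\mu(z)=\int\log|z-a|\,d\mu(a)$. The function $u=sg+G^\nu$ vanishes on $E$, is subharmonic off $F$, and equals $s\log|z|+O(1)$ near $\infty$. By the Riesz decomposition, $u=\text{const}+P^\mu-P^\nu$ for a positive measure $\mu$ on $E$ of mass $s+|\nu|$.

Choose $r_n$ with $\lfloor n|\mu|\rfloor$ zeros in $E$ and $\lfloor n|\nu|\rfloor$ poles in $F$, so that their counting measures divided by $n$ converge weakly to $\mu$ and $\nu$. Call these measures $\mu_n$ and $\nu_n$. If $z_n\to z$, then $\limsup P^{\mu_n}(z_n)\le P^\mu(z)$ by the principle of descent, and $P^{\mu_n}(z_n)\to P^\mu(z)$ if $z\notin E$. The same holds for $\nu_n$ and $F$. Taking for $z_n$ the extremal points of $|r_n|$ on $E$ and on $F$ gives $\liminf\frac1n\log(1/\xi(r_n))\ge\min_Fu$. ∎

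The case $\nu=0$ gives $\mathscr F(1)=t_0$, so $\mathcal C(1)=1/t_0$.

Next, let $F'\subset F$ be a line segment, and suppose that $g\ge t>0$ on $F\setminus F'$. The segment carries a measure of mass $\operatorname{cap}(E,F')$ whose Green potential is continuous and equals $1$ on $F'$. Part (b) with $s=1/t$ gives
$$\mathcal C_*\le 1/t+(K+1)\operatorname{cap}(E,F'). \tag{2.3}$$

Finally, let $\nu$ be finitely supported. The flux of $G^\nu$ through each noncritical positive level set is $2\pi|\nu|$, so the coarea formula gives
$$\mathcal D(\min\{G^\nu,1\})=|\nu|. \tag{2.4}$$

## 3. How many left steps do convex sets need?

To leading order, the bound $e^{-\ell}$ takes $\ell/t_0$ right steps of the one-sided iteration, or $\ell c$ left steps of classical ADI. The next theorem shows that improving on the first count by a large factor $\Lambda$ requires a definite fraction of the second. No limit in the degrees is taken.

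**Theorem 3.1.** *For each $\eta>0$ there is a constant $C_\eta>1$, depending only on $\eta$, with the following property. Let $E,F$ be convex, let $r\in\mathcal R_{p,q}$ with $p\ge\max\{2q,1\}$, and put $\ell=\log(1/\xi(r))$. If $\Lambda:=\ell/(pt_0)\ge C_\eta$, then $q\ge1$ and*
$$\ell c\le q\left[(\sigma+\eta)\frac{\log(p/q)}{\log\Lambda}+C_\eta\right] \tag{3.1}$$
*with $\sigma=2$. If $E$ and $F$ are each symmetric about the real axis, then (3.1) holds with $\sigma=1$.*

The proof uses the length–area method [1]. We enlarge $E$ to a level set of $g$ that touches $F$. Near the contact point, the potential associated with $r$ has little energy beyond that of its poles, so it has little angular energy on some circle. Convexity lets us extend its values on that circle outward along rays. The result is an admissible function, whose energy bounds $c$.

### 3.1. Two lemmas

For convex $E$ and $\tau>0$, the set $\{g\le\tau\}$ is convex with analytic boundary [11, Chapter 2]. Its Green function is $(g-\tau)_+=\text{const}+P^{\mu_\tau}$, where
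$$d\mu_\tau=\tfrac1{2\pi}|\nabla g|\,|dz|\ \text{ on }\{g=\tau\},\qquad\text{and}\qquad G^{\mu_\tau}=\min\{g,\tau\}. \tag{3.2}$$

**Lemma 3.2.** *Let $E$ be convex, $a\notin E$, and $n=\nabla g(a)/|\nabla g(a)|$. Then $(g(a+\rho n)-g(a))/\rho$ is nonincreasing in $\rho>0$, and*
$$\max_{|z-a|\le\rho}g(z)-g(a)\le3\bigl(g(a+\rho n)-g(a)\bigr)\le3\rho\,|\nabla g(a)|.$$

*Proof.* Choose coordinates with $a=0$ and $n=1$. The convex set $\{g\le g(0)\}$ lies in the closed left half-plane, so $\gamma=(g-g(0))_+$ is positive and harmonic in the right half-plane. By Harnack's inequality there, $\gamma(\rho)/\rho$ is nonincreasing, and $\gamma(\rho+iy)\le3\gamma(\rho)$ for $|y|\le\rho$. The first fact gives $\gamma(\rho)\le\rho|\nabla g(0)|$.

If $|x+iy|\le\rho$ and $\operatorname{Re}\zeta\le0$, then $|x+iy-\zeta|\le|\rho+iy-\zeta|$. Since $\gamma=\text{const}+P^{\mu_{g(0)}}$, it follows that $\gamma(x+iy)\le\gamma(\rho+iy)\le3\gamma(\rho)$. ∎

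**Lemma 3.3.** *Let $E\subset\{|z|\le R\}$ and $0<\rho_1<\dots<\rho_{k+1}=R$. Let $w$ be admissible, and let $H_1,\dots,H_k$ be periodic Lipschitz functions of the angle, all with values in $[0,1]$. Suppose that, for $|z|>\rho_j$, the value $H_j(\arg z)$ is $0$ if $z\in E$ and $1$ if $z\in F$. Then*
$$\sqrt c\le\Bigl(\mathcal D_{|z|<e\rho_1}(w)+\sum_{j=1}^kI(H_j)\log\frac{\rho_{j+1}}{\rho_j}\Bigr)^{1/2}+k+1.$$

*Proof.* Let $\chi_j(z)=\min\{1,\log_+(e\rho_j/|z|)\}$. Then $\chi_1\le\dots\le\chi_{k+1}$ and $\mathcal D(\chi_j)=1$. The convex combination
$$v=\chi_1w+\sum_{j=1}^k(\chi_{j+1}-\chi_j)H_j(\arg z)+(1-\chi_{k+1})$$
is admissible. The part of $\nabla v$ in which the weights are differentiated is a sum of $k+1$ terms, the $j$th bounded by $|\nabla\chi_j|$. By convexity, the rest has squared length at most $\chi_1|\nabla w|^2+\sum_j(\chi_{j+1}-\chi_j)|H_j'|^2/|z|^2$. Integrate, using $\int_0^\infty(\chi_{j+1}-\chi_j)\,d\rho/\rho=\log(\rho_{j+1}/\rho_j)$, and apply the triangle inequality in $L^2$. ∎

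### 3.2. General convex sets

*Proof of Theorem 3.1 with $\sigma=2$.* If $q=0$, Lemma 2.1(a) gives $\Lambda\le1$. Hence $q\ge1$.

Fix $\delta\in(0,1/10]$. Below, $C$ denotes absolute constants and $C_\delta$ denotes constants that depend only on $\delta$. We assume that $\Lambda$ is large in terms of $\delta$ alone.

Put $s=(p-q)/\ell$ and $m=q/\ell$. By Lemma 2.1(a), there is a finitely supported $\nu$ of mass $m$ such that
$$w=\min\{sg+G^\nu,1\}$$
is admissible. Note that $m\le s$ and $st_0\le1/\Lambda$.

Move the origin to a point of $F$ where $g=t_0$, and define
$$E_0=\{g\le t_0\},\qquad R=\max_{E_0}|z|,\qquad \Omega(\rho)=\max_{|z|\le\rho}g(z)-t_0.$$
Both $E_0$ and $F$ are convex and contain $0$, and $F$ misses the interior of $E_0$. The function $\Omega$ increases continuously from $0$ to $\infty$. Define $\rho_0<\rho_1$ by
$$\Omega(e^2\rho_1)=\frac{\delta^2m}s,\qquad \Omega(e^2\rho_0)=\frac{330}{\delta^4\Lambda}\,\Omega(e^2\rho_1). \tag{3.3}$$

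*Step 1: counting scales.* Lemma 3.2 at $a=0$ gives
$$\Omega(\rho')/\Omega(\rho)\le3\rho'/\rho\qquad(\rho\le\rho'). \tag{3.4}$$
The set $E_0$ lies in the disk $|z|\le R$ and contains a segment of length $R$ with one end at $0$. Comparison with the Green functions of these two sets gives
$$\log(\rho/R)\le\Omega(\rho)\le\operatorname{arccosh}(1+2\rho/R)\le2\sqrt{\rho/R}. \tag{3.5}$$
Since $\Omega(e^2\rho_1)<1$, we have $\rho_1<R$. From (3.3)–(3.5) and $s/m\le p/q$,
$$\log\frac{\rho_1}{\rho_0}\ge\log\Lambda-C_\delta,\qquad \log\frac R{\rho_1}\le2\log\frac pq+C_\delta. \tag{3.6}$$

*Step 2: the energy near the origin.* Let $S=\{|z|<e\rho_1\}$. Jensen's formula for $(g-\tau)_+$ on the disk of radius $e^2\rho_1$ gives
$$\mu_\tau(S)\le\max_{|z|=e^2\rho_1}(g-\tau)_+-(t_0-\tau)_+\le\Omega(e^2\rho_1).$$
By the coarea formula,
$$\mathcal D_S(\min\{sg,1\})=s^2\int_0^{1/s}\mu_\tau(S)\,d\tau\le\delta^2m.$$
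Wherever $w<1$, both $sg$ and $G^\nu$ are less than $1$. Hence (2.4) and the triangle inequality give, with $w_\rho(\phi)=w(\rho e^{i\phi})$,
$$\int_0^{\rho_1}I(w_\rho)\frac{d\rho}\rho\le\mathcal D_S(w)\le(1+\delta)^2m. \tag{3.7}$$

*Step 3: choosing a circle.* Call a point $a\in\partial E_0$ *bad* if $w(a)>\delta$. Let $\mathcal B$ be the set of moduli of bad points, and call all other radii *good*.

At a bad point $G^\nu(a)>\delta/2$, because $st_0\le1/\Lambda\le\delta/2$. By (3.2) and the symmetry of $G$, we have $\int G^\nu d\mu_{t_0}\le mt_0$. So the bad points have $\mu_{t_0}$-measure at most $2mt_0/\delta$.

If $a\in\partial E_0$ and $|a|\le\rho$, Lemma 3.2 with radius $(1+e^2)\rho$ gives $|\nabla g(a)|\ge\Omega(e^2\rho)/(26\rho)$. This bounds the arclength of the bad points in $|z|\le\rho$. Since $a\mapsto|a|$ does not increase length,
$$|\mathcal B\cap(0,\rho)|\le\frac{104\pi\,mt_0}{\delta\,\Omega(e^2\rho)}\,\rho\le\frac{330}{\delta^3\Lambda}\,\frac{\Omega(e^2\rho_1)}{\Omega(e^2\rho)}\,\rho\le\delta\rho\qquad(\rho\ge\rho_0).$$
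Integration by parts now gives
$$\int_{\mathcal B\cap(\rho_0,\rho_1)}\frac{d\rho}\rho\le\delta\Bigl(1+\log\frac{\rho_1}{\rho_0}\Bigr). \tag{3.8}$$
By (3.6), the good radii in $(\rho_0,\rho_1)$ have measure at least $(1-2\delta)\log\Lambda$ with respect to $d\rho/\rho$. By (3.7), one of them, $\rho_*$, satisfies
$$I(w_{\rho_*})\le(1+C\delta)\,m/\log\Lambda. \tag{3.9}$$

*Step 4: the case $m<1$.* The circle $|z|=\rho_*$ meets $\partial E_0$, since $\partial E_0$ is connected and contains points of modulus $0$ and $R$. If the circle also met $F$, then $w$ would vary by at least $1-\delta$ along an arc of angle at most $\pi$. This would force $I(w_{\rho_*})\ge(1-\delta)^2/(2\pi^2)$, contrary to (3.9) for large $\Lambda$.

Thus $F\subset\{|z|<\rho_*\}$, where $sg\le1/\Lambda+\delta^2\le1/2$. It follows that $\min\{2G^\nu,1\}$ is admissible. By (2.4), $c\le2m$, which implies (3.1) for both values of $\sigma$.

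*Step 5: the case $m\ge1$.* Define
$$H(\phi)=\begin{cases}0,&\rho_*e^{i\phi}\in E_0,\\ (w_{\rho_*}(\phi)-\delta)_+/(1-\delta),&\text{otherwise.}\end{cases}$$
Since $\rho_*$ is good, $H$ is Lipschitz, and $I(H)\le I(w_{\rho_*})/(1-\delta)^2$.

Let $|z|>\rho_*$ and $a=\rho_*z/|z|$. If $z\in E$, then $a\in E_0$ by convexity, so $H(\arg z)=0$. If $z\in F$, then $a\in F$ and $w(a)=1$. In that case $a\notin E_0$, because $\rho_*$ is good, and so $H(\arg z)=1$.

Lemma 3.3 with $k=1$, together with (3.6), (3.7) and (3.9), gives
$$\sqrt c\le\Bigl((1+\delta)^2m+(1+C\delta)\,m\,\frac{2\log(p/q)+C_\delta}{\log\Lambda}\Bigr)^{1/2}+2.$$
Use $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$ and $m\ge1$ to obtain
$$c\le m\Bigl[(2+C\delta)\frac{\log(p/q)}{\log\Lambda}+C_\delta\Bigr].$$
Choosing $\delta$ with $C\delta\le\eta$ completes the proof. ∎

### 3.3. Fields of values of real matrices

The factor $2$ arose because $\Omega$ may grow linearly at small radii and like a square root at large radii. For symmetric sets, slower growth comes with a wider angle between $E_0$ and $F$, which lowers the energy.

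*Proof of Theorem 3.1 with $\sigma=1$.* We keep the notation above, and by Step 4 we may assume that $m\ge1$. The set $E_0\cap F$ is convex and symmetric, so the origin can be chosen on the real axis. After a reflection, $\nabla g(0)$ points along the positive real axis. Then $E_0$ lies in the closed left half-plane. Since $0$ minimizes $g$ on the convex set $F$, that set lies in the closed right half-plane.

For $0<\rho\le R$, put
$$\vartheta(\rho)=\min\{|\arg z|:z\in E_0,\ |z|=\rho\},\qquad \kappa(\rho)=\frac\pi{2\vartheta(\rho)}\in[\tfrac12,1].$$
By convexity, $\vartheta$ is nondecreasing. We claim the following elementary form of the Ahlfors distortion estimates:
$$\tfrac14(\rho'/\rho)^{\kappa(\rho')}\le\frac{\Omega(\rho')}{\Omega(\rho)}\le12\,(\rho'/\rho)^{\kappa(\rho)}\qquad(0<\rho<\rho'\le R). \tag{3.10}$$
Let $\gamma=(g-t_0)_+$. By Lemma 3.2, $\gamma(x)\le\Omega(x)\le3\gamma(x)$ for $x>0$, and $\gamma(x)/x$ is nonincreasing.

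The subharmonic function $\gamma$ vanishes on the straight sides of the sector $|z|<\rho'$, $|\arg z|<\vartheta(\rho')$. At the point $\rho$, the harmonic measure of the circular side is $\frac4\pi\arctan\bigl((\rho/\rho')^{\kappa(\rho')}\bigr)$. Hence $\Omega(\rho)\le\frac{12}\pi(\rho/\rho')^{\kappa(\rho')}\Omega(\rho')$, which proves the left inequality.

The function $\gamma$ is positive and harmonic on the region $|z|>\rho$, $|\arg z|<\vartheta(\rho)$. The image of this region under $\zeta=(z/\rho)^{\kappa(\rho)}$ contains the half-plane $\operatorname{Re}\zeta>1$. By Harnack's inequality, $\gamma/(\zeta-1)$ is nonincreasing for real $\zeta>1$. Since $\zeta\ge2$ at $z=4\rho$, we get
$$\gamma(\rho')\le\gamma(4\rho)(\rho'/\rho)^{\kappa(\rho)}\le4\gamma(\rho)(\rho'/\rho)^{\kappa(\rho)}\qquad(\rho'\ge4\rho).$$
For $\rho'<4\rho$ we have $\gamma(\rho')\le4\gamma(\rho)$ directly. This proves (3.10).

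Put $J(\rho,\rho')=\int_\rho^{\rho'}\kappa(x)\,dx/x$. Any subinterval of $(0,R]$ can be cut into at most $\lceil1/\delta\rceil$ pieces, in whose interiors $\kappa$ varies by a factor of at most $1+\delta$. Apply (3.10) inside each piece, and pass to the endpoints by the continuity of $\Omega$. Summing gives
$$\frac{J(\rho,\rho')}{1+\delta}-C_\delta\le\log\frac{\Omega(\rho')}{\Omega(\rho)}\le(1+\delta)J(\rho,\rho')+C_\delta.$$
With (3.3), (3.4) and $\Omega(R)\le2$, this yields
$$J(\rho_0,\rho_1)\ge\frac{\log\Lambda}{1+\delta}-C_\delta,\qquad J(\rho_1,R)\le(1+\delta)\log\frac pq+C_\delta. \tag{3.11}$$

With respect to $\kappa\,d\rho/\rho$, the set $\mathcal B\cap(\rho_0,\rho_1)$ has measure at most $\delta(1+2J(\rho_0,\rho_1))$, by (3.8). So (3.7) and (3.11) supply a new good radius $\rho_*\in(\rho_0,\rho_1)$ with
$$I(w_{\rho_*})\le(1+C\delta)\,\kappa(\rho_*)\,m/\log\Lambda. \tag{3.12}$$
If the circle $|z|=\rho_*$ misses $F$, then Lemma 3.3 with $k=1$ and $H_1=0$ gives $c\le Cm$, and we are done.

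Otherwise, let $\phi_*\le\pi/2$ be the largest value of $|\arg z|$ on the part of $F$ that lies on this circle. Then $w_{\rho_*}=1$ at $\pm\phi_*$, and $w_{\rho_*}\le\delta$ at $\pm\vartheta(\rho_*)$. Thus $\phi_*<\vartheta(\rho_*)$, and the Cauchy–Schwarz inequality on the two arcs gives
$$I(w_{\rho_*})\ge\frac{(1-\delta)^2}{\pi(\vartheta(\rho_*)-\phi_*)}. \tag{3.13}$$

Cut $[\rho_1,R]$ as above, at $\rho_1<\dots<\rho_{k+1}=R$, and put $\vartheta_j=\inf_{\rho>\rho_j}\vartheta(\rho)\ge\vartheta(\rho_*)$. Let $H_j$ be $1$ for $|\phi|\le\phi_*$, $0$ for $\vartheta_j\le|\phi|\le\pi$, and linear in between. By convexity, these functions satisfy the hypotheses of Lemma 3.3. Since $x/(x-\phi_*)$ is nonincreasing for $x>\phi_*$, (3.12) and (3.13) give
$$I(H_j)=\frac1{\pi(\vartheta_j-\phi_*)}\le\frac{\vartheta(\rho_*)}{\vartheta_j}\cdot\frac1{\pi(\vartheta(\rho_*)-\phi_*)}\le(1+C\delta)\frac\pi{2\vartheta_j}\,\frac m{\log\Lambda}.$$
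Inside the $j$th piece, $\pi/(2\vartheta_j)\le(1+\delta)\kappa$. Therefore
$$\sum_jI(H_j)\log\frac{\rho_{j+1}}{\rho_j}\le(1+C\delta)\,\frac{m\,J(\rho_1,R)}{\log\Lambda}.$$
Insert (3.11), apply Lemma 3.3 with $k\le\lceil1/\delta\rceil$, and finish as in Step 5. ∎

### 3.4. The bound on the gain

*Proof of the upper bounds in Theorem 1.1(1) and (2).* Fix $\eta>0$, and let $K$ be large in terms of $\eta$. Take any $r\in\mathcal R_{p,q}$ with $\ell=\log(1/\xi(r))>0$, and put $M=(p+Kq)/\ell$. There are three cases.

If $p<2q$, then $c\le2q/\ell$ by (2.2), so $\mathcal C(1/2)\le4M$.

If $p\ge2q$ and $\Lambda=\ell/(pt_0)\le L_K$, then $\mathcal C(1)=\Lambda p/\ell\le L_KM$.

If $p\ge2q$ and $\Lambda>L_K$, then Theorem 3.1 applies. Since $\log x\le x$,
$$Kq\log\frac pq=Kq\log K+Kq\log\frac p{Kq}\le(p+Kq)\log K.$$
Hence
$$\mathcal C(1/2)\le\frac{K+1}K\Bigl[(\sigma+\eta)\frac{\log K}{\log L_K}+C_\eta\Bigr]M\le(\sigma+2\eta)L_KM.$$

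In all cases $\min\{\mathcal C(1/2),\mathcal C(1)\}\le(\sigma+2\eta)L_KM$. Every finite value $\mathcal C(\omega)$ is a limit of such numbers $M$. So $\Gamma_K\le(\sigma+2\eta)L_K$ once $K$ exceeds a threshold that depends only on $\eta$. ∎

## 4. Constructing sets with a prescribed rate function

Without convexity, pairs of very short intervals can be combined almost independently. We prove Theorem 1.2 by splitting the target function into simple parts and assigning one pair to each part.

### 4.1. Decomposing the target

Interpolate $f$ on a fine grid that omits $1/2$, and add a small positive constant. We may thus assume that $f$ is positive, concave and piecewise linear, with no corner at $1/2$. Then
$$\Psi(p,q):=(p+q)f\Bigl(\frac p{p+q}\Bigr)=\min_i(A_ip+B_iq),\qquad A_i,B_i>0.$$
If $p,q\ge0$ and $\Psi(p,q)=1$, then $s=p-q$ lies in $[-1/f(0),1/f(1)]$, and
$$q=h(s):=\max\Bigl\{0,\,-s,\,\max_i\frac{1-A_is}{A_i+B_i}\Bigr\}.$$
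The function $h$ is convex and piecewise linear, with no corner at $0$. It equals $-s$ exactly for $s\le-1/f(0)$, and $0$ exactly for $s\ge1/f(1)$. Hence
$$q=\int(x-s)_+\,d\mu(x),\qquad p=\int(s-x)_+\,d\mu(x),$$
where $\mu=h''$ is a finitely supported probability measure with mean zero and no atom at $0$. Its extreme atoms are $-1/f(0)$ and $1/f(1)$.

As in the Skorokhod embedding [7, Chapter 14], we write $\mu$ as a mixture of two-point measures with mean zero:
$$\mu=\sum_kw_k\frac{b_k\delta_{a_k}+a_k\delta_{-b_k}}{a_k+b_k},\qquad w_k=\frac{(a_k+b_k)\,\mu\{a_k\}\,\mu\{-b_k\}}{\int x_+\,d\mu}.$$
Here $k=1,2,\dots$ enumerates the pairs of a positive atom $a_k$ and a negative atom $-b_k$, and $\sum_kw_k=1$. Put $c_k=w_ka_kb_k/(a_k+b_k)$. On the curve $\Psi=1$ we then have
$$q=\sum_kc_k\Bigl(1-\frac{p-q}{a_k}\Bigr)_+\ \text{ if }p\ge q,\qquad p=\sum_kc_k\Bigl(1-\frac{q-p}{b_k}\Bigr)_+\ \text{ if }p\le q. \tag{4.1}$$

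### 4.2. The intervals and their Green potentials

Let $N$ be a large integer. All $O(\cdot)$ constants in this section depend only on $f$. Put $x_k=1/(w_ka_k)$ and $y_k=1/(w_kb_k)$, so that $x_k+y_k=1/c_k$. Define $E=\bigcup_kE_k$ and $F=\bigcup_kF_k$ by
$$E_k=k+e^{-N^2/w_k}[-e^{-Nx_k},\,0],\qquad F_k=k+e^{-N^2/w_k}[1,\,1+e^{-Ny_k}].$$

Let $\nu_k$ be the arcsine probability measure of $F_k$, and put $Q_k=P^{\nu_k}$. Let $P_k$ be the corresponding potential for $E_k$. On its own interval, such a potential equals the logarithm of a quarter of the length. Put $\theta_k=(1+w_kx_k/N)^{-1}$. Up to errors $O(1)$, the values are as follows.

| | on $E_k$ | on $F_k$ | on $E_j\cup F_j$, $j\ne k$ |
|---|---|---|---|
| $\theta_kP_k$ | $-N^2/w_k$ | $-N^2/w_k+Nx_k$ | $0$ |
| $Q_k$ | $-N^2/w_k$ | $-N^2/w_k-Ny_k$ | $0$ |

Consider the functions
$$N^2+\sum_kw_k\theta_k(P_k-g)\qquad\text{and}\qquad\theta_kP_k-Q_k+(1-\theta_k)g-G^{\nu_k}.$$
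Each is continuous, harmonic on $\widehat{\mathbb C}\setminus E$, and $O(1)$ on $E$. By the maximum principle each is $O(1)$ everywhere. Since $\theta_k=1+O(1/N)$, evaluation on $F_j$ gives
$$g=\frac N{a_j}+O(1),\qquad G^{\nu_k}=\frac N{c_k}\,\mathbf 1_{j=k}+O(1)\qquad\text{on }F_j. \tag{4.2}$$

### 4.3. The rate function

*Proof of Theorem 1.2.* Let $\Psi(p,q)=1$, and suppose first that $s=p-q\ge0$. By (4.1), the measure $\nu=\sum_kc_k(1-s/a_k)_+\nu_k$ has mass $q$. By (4.2), $sg+G^\nu\ge N-O(1)$ on $F$. Lemma 2.1(b) gives $\Phi(p,q)\ge N-O(1)$.

For the reverse inequality, put $\lambda=\sum_{k:\,a_k\ge s}c_k\nu_k$. This measure is nonzero because $s\le\max_ka_k$. By (4.2), $G^\lambda\le N+O(1)$ on $F$, and hence on all of $\widehat{\mathbb C}$ by the maximum principle. Integrate the inequality of Lemma 2.1(a) against $\lambda$, use the symmetry of $G$, and let the degrees tend to infinity along the ray through $(p,q)$. This gives
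$$|\lambda|\,\Phi(p,q)\le s\int g\,d\lambda+q\max G^\lambda\le N\Bigl(\sum_{k:\,a_k\ge s}\frac{c_ks}{a_k}+q\Bigr)+O(1)=N|\lambda|+O(1).$$
Thus $\Phi(p,q)=N+O(1)$. The case $p\le q$ follows on replacing $r$ by $1/r$, which exchanges $E$ with $F$ and $a_k$ with $b_k$. By homogeneity, $\mathscr F=Nf+O(1)$ uniformly on $[0,1]$.

It remains to divide the rate by $N$. We use polynomial preimages, as is commonly done for capacities [12]. Map $E\cup F$ affinely into $[-1,1]$, and let $\widetilde E,\widetilde F$ be the preimages of $E,F$ under the Chebyshev polynomial $T_N$. They are disjoint finite unions of real intervals.

Composition with $T_N$ shows that $\xi_{Np,Nq}(\widetilde E,\widetilde F)\le\xi_{p,q}(E,F)$. Conversely, if $r\in\mathcal R_{p,q}$, then $\zeta\mapsto\prod_{T_N(z)=\zeta}r(z)$ also lies in $\mathcal R_{p,q}$, because $\prod_{T_N(z)=\zeta}(z-a)$ is a constant multiple of $\zeta-T_N(a)$. Hence $\xi_{p,q}(E,F)\le\xi_{p,q}(\widetilde E,\widetilde F)^N$. The rate function of $(\widetilde E,\widetilde F)$ is therefore $\mathscr F/N=f+O(1/N)$. ∎

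## 5. Extremal examples

We now prove the lower bounds in Theorem 1.1 by applying (2.3) to a short segment $F'\subset F$. In polar coordinates $(\rho,\phi)$ about a point of $E$, this segment will be radial, with $a\le\rho\le b$.

Let $H(\phi)\in[0,1]$ be Lipschitz, equal to $0$ in all directions of $E$ and to $1$ in the direction of $F'$. Let $\chi(\rho)$ be $1$ on $[a,b]$, $0$ outside $[a/e,eb]$, and linear in $\log\rho$ in between. The test function $\chi H$ gives
$$\operatorname{cap}(E,F')\le I(H)\bigl(\log(b/a)+2\bigr)+2. \tag{5.1}$$

### 5.1. Example 1: Two real intervals

We return to the model problem, with $K$ large. Let $b=K^{-2}$, $a=b/\log^2K$, and
$$E=[-1,1],\qquad F=[1+a,2],\qquad F'=[1+a,1+b].$$
For $0\le x\le1$, the value $g(1+x)=\operatorname{arccosh}(1+x)$ lies between $\sqrt x$ and $\sqrt{2x}$. So $\mathcal C(1)\ge K\log K/\sqrt2$, and $g\ge1/K$ on $F\setminus F'$.

Each circle about $1$ with radius in $[a,1]$ consists of two arcs of angle $\pi$ that join $E$ to $F$. The Cauchy–Schwarz inequality on these arcs gives $c\ge\pi^{-2}\log(1/a)\ge2\pi^{-2}\log K$. By (2.1),
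$$\min\{\mathcal C(0),\mathcal C(1/2),\mathcal C(1)\}\ge2\pi^{-2}K\log K.$$
With $H=1-|\phi|/\pi$, (5.1) and (2.3) give $\mathcal C_*\le2\pi^{-2}K\log\log K+O(K)$. Hence $\Gamma_K\ge(1-o(1))L_K$, which completes the proof of Theorem 1.1(2).

### 5.2. Example 2: A slightly tilted segment

To double the gain, we place the narrow gap just above $E$, at a small distance from one end. Then $g$ grows linearly at smaller scales and like a square root at larger ones, while the angle between the sets stays fixed.

Let $K\ge e^4$, $b=K^{-2}$, $a=b/\log K$, and
$$E=[0,1],\qquad F=\{b+\rho e^{i\theta}:a\le\rho\le\tfrac14\}.$$
Let $F'$ be the part of $F$ with $\rho\le b$. We fix $K$ and let $\theta\downarrow0$. The normal derivative of $g$ at $x\in(0,1)$ is $(x(1-x))^{-1/2}$, so
$$\frac{g(b+\rho e^{i\theta})}\theta\to\frac\rho{\sqrt{(b+\rho)(1-b-\rho)}}\qquad\text{uniformly for }a\le\rho\le\tfrac14.$$
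The limit increases with $\rho$. It is less than $2/(K\log K)$ at $\rho=a$ and greater than $1/(2K)$ at $\rho=b$. For small $\theta$, therefore, $\mathcal C(1)\ge K\log K/(2\theta)$, and $g\ge\theta/(2K)$ on $F\setminus F'$.

Arcs of angle $\theta$ about $b$ join $E$ to $F$ for all radii in $[a,\frac14]$. Thus
$$c\ge\frac1{2\pi\theta}\log\frac1{4a}\ge\frac{\log K}{\pi\theta},\qquad\text{and so}\qquad\min\{\mathcal C(0),\mathcal C(1/2),\mathcal C(1)\}\ge\frac{K\log K}{\pi\theta}.$$

Let $H$ vanish on $[-\pi,0]$, rise linearly to $1$ at $\theta$, and fall linearly to $0$ at $\pi$. Then $\theta I(H)\to1/(2\pi)$. By (5.1) and (2.3),
$$\limsup_{\theta\downarrow0}\theta\,\mathcal C_*\le2K+\frac{(K+1)(\log\log K+2)}{2\pi}.$$
Hence $\liminf_{\theta\downarrow0}\Gamma_K\ge(2-o(1))L_K$ as $K\to\infty$. This completes the proof of Theorem 1.1(1).

### 5.3. Example 3: Nonconvex sets

Fix $K\ge1$ and let $\delta\downarrow0$. Take
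$$E=\{|z|\le1\},\qquad F'=[e^{\delta^2},e^\delta],\qquad F=F'\cup\{|z|=e^\delta\}.$$
Both $E$ and $F$ are connected. Here $\mathcal C(1)=\delta^{-2}$, and $\mathcal C(0)=\infty$ by the maximum principle. The circle alone forces $c\ge1/\delta$, so $\mathcal C(1/2)\ge(K+1)/\delta$.

Apply (5.1) about the point $1$, with $H=(1-2|\phi|/\pi)_+$. It gives $\operatorname{cap}(E,F')=O(\log(1/\delta))$, so $\mathcal C_*\le(1+o(1))/\delta$ by (2.3). In view of (2.1), $\Gamma_K\to K+1$.

For real sets, fix $\delta\in(0,1)$ and apply Theorem 1.2 to $f(\omega)=\min\{\omega,(1-\omega)/\delta\}$. As $\eta\to0$, both one-sided costs tend to infinity, while
$$\mathcal C(1/2)\to K+1,\qquad\mathcal C\bigl(1/(1+\delta)\bigr)\to1+K\delta.$$
The supremum of $\Gamma_K$ over finite unions of real intervals is therefore at least $(K+1)/(1+K\delta)$. Letting $\delta\to0$ completes the proof of Theorem 1.1(3). ∎
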